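# Impulse Control of Multidimensional Brownian Motion: Limits of the Harmonic Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the auxiliary linear program of Helmes, Stockbridge and Zhu extends beyond one dimension. That program retains only the constraints generated by α-harmonic functions on the whole space. We consider standard Brownian motion in $\mathbb R^d$, $d\ge2$, with discounting, a positive definite quadratic running cost and a purely fixed intervention cost. The program has the value of the control problem if and only if the running cost is rotationally symmetric and the initial position lies in the closed continuation ball. In all other cases there is a strictly positive gap, even with every harmonic constraint imposed. Duality reduces this statement to a rigidity theorem for positive solutions of $\Delta h=h$, which is proved by continuing the free boundary into $\mathbb C^d$.

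**Keywords:** Impulse control · Discounted criterion · Infinite dimensional linear programming · Harmonic majorants · Free boundaries

## 1 Introduction

An impulse control problem can be imbedded in a linear program over measures, with one constraint for each test function. The imbedding is most useful when nearly all of these constraints can be discarded. For one-dimensional Brownian motion with a discounted quadratic cost, Helmes, Stockbridge and Zhu [11] keep only solutions of $\frac12h''=\alpha h$. Their auxiliary program gives the optimal cost for every initial position in the continuation interval. In higher dimensions there are infinitely many independent harmonic constraints, and one may hope that together they determine the unknown intervention boundary.

We show that, for a positive definite quadratic running cost and a purely fixed intervention cost, they do so only under rotational symmetry (Theorem 14). Any anisotropy produces a gap, for every discount rate, fixed cost and initial position. Under the long-term average criterion, by contrast, the corresponding program is exact for all these costs (Remark 5). The gap persists for small proportional costs (Corollary 15). We do not estimate its size or treat large proportional costs.

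The symmetric control problem was solved by Alvarez and Lippi [2], and the anisotropic long-term average solution appears in [1,3]. In optimal stopping, global harmonic majorants give the value for one-dimensional diffusions [8,12], and they underlie a numerical method in higher dimensions [6]. Their exactness for American options is studied by duality in [9]. The closest negative result known to us is due to Moriarty [16, Sect. 2.6], who obtains a gap from a gain with a thin spike. The stopping problem with quadratic reward is characterized by integral equations in [7]; Corollary 16 shows that it too has a gap unless the reward is rotationally symmetric. The idea of complexifying an overdetermined boundary is taken from work on the Pompeiu problem [4,10].

Let $W$ be a standard Brownian motion in $\mathbb R^d$, $d\ge2$, with generator $A=\frac12\Delta$. A policy $(\tau,Y)$ consists of nondecreasing stopping times $\tau_k$ and $\mathcal F_{\tau_k}$-measurable vectors $Y_k$. The controlled process is $X(t)=x_0+W(t)+\sum_kI_{\{\tau_k\le t\}}Y_k$. Let $\alpha,k_1>0$ and $c_0(x)=x^TQx$, with $Q$ symmetric and positive definite. The value $V(x_0)$ is the infimum of

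$$J(\tau,Y;x_0)=\mathbb E\Big[\int_0^\infty e^{-\alpha t}c_0(X(t))\,dt+k_1\sum_{k\ge1}I_{\{\tau_k<\infty\}}e^{-\alpha\tau_k}\Big].\tag{1}$$

After a rotation we may take $Q$ to be diagonal.

The form of an optimal policy is standard, and we recall the argument. For $\gamma\ge0$ define

$$G_\gamma(x)=\sup_\tau\mathbb E\int_0^\tau e^{-\alpha t}\big[\gamma-c_0(x+W(t))\big]\,dt.\tag{2}$$

Let $8M$ be the least eigenvalue of $Q$. For large $R$, the function $\bar G=M(R^2-|x|^2)_+^2$ satisfies $\alpha\bar G-A\bar G\ge\gamma-c_0$ a.e., so $0\le G_\gamma\le\bar G$. The function $G_\gamma+c_0/\alpha$ is a finite supremum of convex functions, so $G_\gamma$ is continuous. A coalescing coupling of the processes $|x_j+W_j|$ shows that $G_\gamma$ is even in each $x_j$ and nonincreasing in $|x_j|$.

The map $\gamma\mapsto G_\gamma(0)$ is continuous, vanishes at $0$ and is unbounded. Choose $\gamma$ so that $G:=G_\gamma$ has $G(0)=k_1$. Then $\Omega=\{G>0\}$ is a bounded open set which is star-shaped about $0$.

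**Lemma 1.** *We have $V=\gamma/\alpha-G$, and $\alpha V-AV=c_0$ in $\Omega$. It is optimal to move the process to $0$ whenever it is outside $\Omega$.*

*Proof.* Put $\widehat V=\gamma/\alpha-G$. By optimal stopping theory, $e^{-\alpha t}\widehat V(X(t))+\int_0^te^{-\alpha s}c_0(X(s))\,ds$ is a submartingale between impulses and a martingale while $X$ stays in $\Omega$. An impulse lowers $\widehat V$ by at most $k_1$, with equality for a jump from $\Omega^c$ to $0$. Since $\widehat V$ is bounded, $J\ge\widehat V(x_0)$, with equality for the stated policy. The martingale property gives the equation in $\Omega$. □

## 2 Measure Formulation and Duality

Let $\mathcal H$ be the space of all solutions of $Ah=\alpha h$ on $\mathbb R^d$, and let $p_0$ be its radial member with $p_0(0)=1$. Write $Bh(y)=h(y)-h(0)$. The function $g_0=c_0/\alpha+\operatorname{tr}Q/\alpha^2$ solves $\alpha g_0-Ag_0=c_0$.

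Consider a policy of finite cost which keeps $X$ bounded and whose impulses all lead to $0$. Define

$$\mu_1(E)=\mathbb E\sum_kI_{\{\tau_k<\infty\}}e^{-\alpha\tau_k}I_E(X(\tau_k-)).$$

By Dynkin's formula, $\mu_1$ is feasible for the following program, and its objective value is $J$:

$$\begin{cases}\text{Min.}&g_0(x_0)+\int[k_1-Bg_0]\,d\mu_1\\ \text{S.t.}&\int Bh\,d\mu_1=h(x_0),\quad\forall h\in\mathcal H.\end{cases}\tag{3}$$

The variable ranges over finite nonnegative measures of compact support. Denote the value by $V_{aux}(x_0)$. Lemma 1 gives $V_{aux}\le V$.

The auxiliary program of [11] uses only $h=p_0$ and permits other post-jump locations. Either change can only lower the value, so a gap for (3) is also a gap for these variants.

The dual of (3) is

$$\begin{cases}\text{Max.}&g_0(x_0)-h(x_0)\\ \text{S.t.}&u_h:=k_1-Bg_0+Bh\ge0\text{ on }\mathbb R^d,\quad h\in\mathcal H.\end{cases}\tag{4}$$

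Weak duality holds because, for feasible $\mu_1$ and any $h\in\mathcal H$, the objective of (3) equals

$$g_0(x_0)-h(x_0)+\int u_h\,d\mu_1.\tag{5}$$

**Proposition 2.** *The value of (4) is $V_{aux}(x_0)$, and it is attained by a nonnegative $h$.*

*Proof.* Let $p=Bg_0-k_1$ and $K_R=\{1/R\le|y|\le R\}$. Take $R$ so large that $K_R$ carries the measure of the optimal policy and $p>0$ on $\{|y|=R\}$. For $\phi\in C(K_R)$ set

$$\pi(\phi)=\inf\{h(x_0):h\in\mathcal H,\ Bh\ge\phi\text{ on }K_R\}.$$

This sublinear functional is finite, because $Bp_0>0$ on $K_R$ and $K_R$ carries a feasible measure. The Hahn–Banach theorem gives a linear functional below $\pi$ which agrees with $\pi$ at $p$. It is positive and maps each $Bh$ to $h(x_0)$, so it is a feasible measure. Hence there is $h_R\in\mathcal H$ with

$$Bh_R\ge p\text{ on }K_R,\qquad h_R(x_0)\le g_0(x_0)-V_{aux}(x_0)+1/R.$$

Here $V_{aux}(x_0)$ is finite, since large multiples of $p_0$ are feasible for (4).

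Averaging over $\{|y|=R\}$ gives $h_R(0)(p_0(R)-1)>0$. Thus $h_R\ge h_R(0)+p>0$ on this sphere, and therefore $h_R>0$ inside it. By Harnack's inequality a subsequence converges locally uniformly as $R\to\infty$. The limit has the required properties. □

**Proposition 3.** *Suppose $V_{aux}(x_0)=V(x_0)$, and let $h$ be optimal for (4). Then $g_0-h=V$ and $u_h=G$ on $\overline\Omega\cup\{x_0\}$.*

*Proof.* Let $\mu_1^x$ be the measure of the optimal policy started at $x$. By (5),

$$V(x)-g_0(x)+h(x)=\int u_h\,d\mu_1^x\ge0.$$

This expression vanishes at $x_0$. The policy restarts from $0$ after its first impulse, so $\mu_1^{x_0}$ dominates a positive multiple of $\mu_1^0$. The expression therefore vanishes at $0$. It is α-harmonic in $\Omega$, so it vanishes on $\overline\Omega$ by the strong maximum principle. On $\overline\Omega\cup\{x_0\}$ we then have $u_h=k_1-BV=G$. □

### 2.1 Nonlinear Optimization and Partial Solution

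When $Q=aI$, the method of [11] applies directly. Define

$$F(r)=\frac{k_1-ar^2/\alpha}{p_0(r)-1},\qquad r>0.$$

**Proposition 4.** *Let $Q=aI$. Then $F$ has a unique minimizer $y_*$, and $\Omega=\{|x|<y_*\}$. Moreover, $V_{aux}(x_0)=V(x_0)$ if and only if $|x_0|\le y_*$.*

*Proof.* The function $F$ tends to $+\infty$ at $0$ and to $0$ from below at infinity, so it has a negative minimum at some $y_*$. For $h=-F(y_*)p_0$ we have $u_h=(p_0-1)(F-F(y_*))\ge0$. This function is strictly convex in $r^2$, so $y_*$ is unique.

If $|x_0|\le y_*$, then by (5) the policy which jumps to $0$ from $\{|x|=y_*\}$ costs $g_0(x_0)-h(x_0)$. Hence $V_{aux}(x_0)=V(x_0)$, and Proposition 3 identifies $\Omega$.

Conversely, suppose equality holds at $x_0$. Any dual optimizer agrees with $h$ on $\Omega$, hence everywhere by analyticity. Thus $u_h(x_0)=G(x_0)$, which is false when $|x_0|>y_*$. □

**Remark 5.** Symmetry is unnecessary under the long-term average criterion. Let $g$ be a quartic polynomial with $-Ag=c_0$. The analogue of (3) minimizes $\int[k_1-Bg]\,d\mu_1$ subject to $\int|y|^2d\mu_1=d$ and $\int Bh\,d\mu_1=0$ for harmonic $h$.

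As in [1,3], choose a positive definite $M$ with $Q=k_1(4M^2+2M\operatorname{tr}M)$, and put $u=k_1(1-x^TMx)^2$. Then $Au=c_0-2k_1\operatorname{tr}M$, so the objective equals $2k_1\operatorname{tr}M+\int u\,d\mu_1$. Jumping to $0$ from the ellipsoid $\{u=0\}$ attains the minimum. Only harmonic polynomials of degree at most four are needed.

## 3 Rigidity of the Dual Solution

Rescale space so that $Ah=\alpha h$ becomes $\Delta h=h$. Every nonnegative solution on $\mathbb R^d$ has the representation [5]

$$h(x)=\int_{S^{d-1}}e^{x\cdot\omega}\,\nu(d\omega)\tag{6}$$

with $\nu$ a finite nonnegative measure. Proposition 3 leads to the following condition, which is assumed throughout this section.

**Condition 6.** *The measure $\nu$ in (6) is invariant under changes of sign of the coordinates. Let $P=q+b$, where $q(x)=\sum a_jx_j^2$, all $a_j>0$ and $b\in\mathbb R$. The function $u=h-P$ is nonnegative on $\mathbb R^d$, is positive at $0$, and has a zero on every ray from $0$.*

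We shall prove that all $a_j$ are equal. We first show that $\nu$ has a smooth density, then that the free boundary is algebraic, and finally we examine this boundary at infinity.

Formula (6) extends $u$ to $\mathbb C^d$. There $x\cdot y$ denotes the bilinear product and $\|x\|$ the Hermitian norm. Put

$$f=\Delta u-u=P-\Delta P.$$

The letter $C$ denotes constants which may change from line to line.

**Lemma 7.** *The real zero set of $u$ is a connected analytic hypersurface. It meets each ray once, in a zero of order exactly two. It lies in one irreducible component $\Gamma$ of the complex zero set, and $u=\nabla u=0$ on $\Gamma$. Moreover, $u>0$ on $i\mathbb R^d$.*

*Proof.* Since $h\ge P$, the support of $\nu$ spans $\mathbb R^d$. For a real unit vector $e$,

$$u(re)=u(0)+\Big[\tfrac12\int(e\cdot\omega)^2d\nu-q(e)\Big]r^2+\sum_{k\ge2}\frac{r^{2k}}{(2k)!}\int(e\cdot\omega)^{2k}d\nu.$$

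This is strictly convex in $r^2$, so its positive zero is unique and has order two. The bracket must be negative. Together with $\cos t\ge1-t^2/2$, this gives $u(ire)\ge u(0)>0$.

The implicit function theorem applied to $\partial_ru$ shows that the real zeros form an analytic radial graph. Both $u$ and $\nabla u$ vanish on this graph, and hence on its local complexification. Since the order is two, there are no other complex zeros nearby. The graph is thus a connected subset of the regular part of the complex zero set, so it lies in one component. □

Choose an entire function $\Phi$ which vanishes exactly on $\Gamma$, with multiplicity one, and has $\Phi(0)=1$. Then $u/\Phi^2$ is entire. The set $\Gamma$ is invariant under sign changes and conjugation. Replace $\Phi$ by the geometric mean of its images under this finite group. The mean is entire because the images differ by factors without zeros. We may therefore assume that $\Phi$ is even in each variable and real on $\mathbb R^d$.

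### 3.1 Smoothness of the Representing Measure

Let $n=d-1$. In this subsection we restrict $u,h,f,\Phi$ to the points $x=(s,iy)$ and regard them as real functions of $(s,y)\in\mathbb R\times\mathbb R^n$. The equation becomes hyperbolic:

$$Lu=f,\qquad L=\partial_s^2-\Delta_y-1.$$

Define $D=\{s>0,\ \Phi<0\}$ and $f_D=fI_D$. Lemma 7 gives $\Phi>0$ on $\{s=0\}$. Hence $uI_D$ has a locally Lipschitz gradient and

$$L(uI_D)=f_D.\tag{7}$$

On the positive $s$-axis, $\Phi$ changes sign exactly once. For $|y|\le1$ we have $h\ge\cos(1)\int\cosh(s\omega_1)\,d\nu$, so $u>0$ there for large $s$. Consequently

$$D\supset\{s\ge s_0,\ |y|\le1\}\quad\text{for some }s_0.\tag{8}$$

Let $\mathbb B$ be the open unit ball of $\mathbb R^n$ and $\kappa(\xi)=\sqrt{1-|\xi|^2}$. Parametrize the hemisphere $\{\omega_1>0\}$ by $\omega=(\kappa(\xi),\xi)$, and let $\nu_+$ be the measure on $\mathbb B$ corresponding to $\nu$. For $\chi\in C_c^\infty(\mathbb B)$ define

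$$K_\chi(s,y)=(2\pi)^{-n}\int\frac{\chi(\xi)}{2\kappa(\xi)}\,e^{s\kappa(\xi)+iy\cdot\xi}\,d\xi.$$

Then $LK_\chi=0$. Integration by parts shows that, for some $\epsilon_\chi\in(0,1)$ and every $M$, the function $K_\chi$ and each of its derivatives are bounded by

$$C(1+|y|)^{-M}\max(e^{2s},e^{\epsilon_\chi s}).\tag{9}$$

**Lemma 8.** *For every $\chi\in C_c^\infty(\mathbb B)$,*

$$\int\chi\,e^{s\kappa+iy\cdot\xi}\,d\nu_+=(K_\chi*f_D)(s,y).$$

*Proof.* Define a distribution on $\mathbb B$ by $\langle m,\chi\rangle=\int\chi\,d\nu_+-(K_\chi*f_D)(0,0)$. Multiplying $\chi$ by $e^{s\kappa+iy\cdot\xi}$ translates $K_\chi$, so it suffices to prove $m=0$.

Take $\varphi\in C_c^\infty(\mathbb B)$ and write $\hat\varphi(\xi)=\int e^{iy\cdot\xi}\varphi(y)\,dy$. The solution of $L\psi=0$ with $\psi(0,\cdot)=0$ and $\psi_s(0,\cdot)=\varphi$ is

$$\psi(s,y)=(2\pi)^{-n}\int_{\mathbb R^n}\frac{\sinh(s\kappa)}{\kappa}\,\hat\varphi\,e^{-iy\cdot\xi}\,d\xi.\tag{10}$$

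The multiplier is an entire function of $\kappa^2=1-|\xi|^2$, and $\psi$ is supported in $\{|y|\le|s|+1\}$. By (7), (8) and Duhamel's formula, for $s\ge s_0$,

$$\int u(s,y)\varphi(y)\,dy=\int_0^s\!\!\int\psi(s-t,y)f_D(t,y)\,dy\,dt.\tag{11}$$

Fix $\epsilon\in(0,1)$ and choose $\chi=1$ on $\{\kappa\ge\epsilon\}$. For $r\ge0$, every Schwartz seminorm of

$$\hat\varphi\Big[(1-\chi)\frac{\sinh(r\kappa)}{\kappa}-\chi\frac{e^{-r\kappa}}{2\kappa}\Big]$$

is $O(e^{2\epsilon r})$. Thus $\psi(r,y)-K_{\chi\hat\varphi}(r,-y)=O(e^{2\epsilon r}(1+|y|)^{-M})$ for every $M$. Using (9) for the range $t>s$, the right side of (11) is $(K_{\chi\hat\varphi}*f_D)(s,0)+O(e^{2\epsilon s})$. By (6), the left side is $\int\chi\hat\varphi e^{s\kappa}d\nu_++O(e^{2\epsilon s})$. Therefore

$$\langle m,\chi\hat\varphi e^{s\kappa}\rangle=O(e^{2\epsilon s})\quad\text{as }s\to\infty.$$

A compactly supported distribution $T$ on $\mathbb R$ with $\langle T,e^{s\,\cdot}\rangle=O(e^{as})$ as $s\to\infty$ is supported in $(-\infty,a]$. This follows from the Phragmén–Lindelöf and Paley–Wiener–Schwartz theorems. Apply it to the image of $\chi\hat\varphi m$ under $\kappa$. It gives $\langle\beta(\kappa)m,\hat\varphi\rangle=0$ for all $\beta\in C_c^\infty(2\epsilon,\infty)$.

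The Fourier transform of $\beta(\kappa)m$ is therefore an entire function which vanishes on $\mathbb B$. Hence $\beta(\kappa)m=0$. Letting $\epsilon\to0$ completes the proof. □

**Proposition 9.** *For every $N$, the set $D\cap\{s\le N\log(1+|y|)\}$ is bounded. Consequently $\nu$ has a $C^\infty$ density on $S^{d-1}$.*

*Proof.* The first assertion implies $\int_De^{-\epsilon s}(1+s+|y|)^M<\infty$ for all $\epsilon,M>0$. By Lemma 8, $\nu_+$ then has the smooth density

$$\frac{(2\pi)^{-n}}{2\kappa}\int_De^{-s\kappa-iy\cdot\xi}f\,ds\,dy.$$

The same reasoning applies to each coordinate hemisphere, and these cover the sphere.

Suppose the first assertion fails. Then $s-N\log(1+|y|)$ is unbounded below on $D$ for some $N>1$. We derive a contradiction in four steps.

*Step 1: a limiting problem.* For $0<\delta<1$, let $(s_\delta,y_\delta)$ minimize the coercive function

$$s-N\log(1+|y|)+2N\log(1+\delta|y|)$$

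over $\overline D$. The minimizer lies on $\partial D$, and the minimum tends to $-\infty$ as $\delta\to0$. Thus $|y_\delta|\to\infty$, and eventually $0<s_\delta\le N\log(1+|y_\delta|)$.

By minimality, points of $D_\delta=D-(s_\delta,y_\delta)$ satisfy $s\ge-3N\log(1+|y|)$. They also satisfy $s\ge-o(1)$, uniformly for bounded $y$. Along a subsequence, $I_{D_\delta}$ converges weak* in $L^\infty$ to a function $\theta$ with $0\le\theta\le1$ which vanishes for $s<0$.

Translate by $(s_\delta,y_\delta)$ and divide by $q(0,y_\delta)$, which is comparable to $|y_\delta|^2$. The functions obtained in this way from $P$ and $f$ converge to $-1$ and are bounded by $C(1+s^2+|y|^2)$.

Let $\chi=1$ on $\{\kappa\ge1/N\}$. By Lemma 8, $h-K_\chi*f_D$ and its derivatives are $O(e^{s/N}+e^{-s})$. Near $(s_\delta,y_\delta)$ this is $O(|y_\delta|)$, so it disappears in the limit. The bound (9) and the logarithmic lower bound on $D_\delta$ justify passing to the limit in the convolution. The normalized translates of $u$ therefore converge locally uniformly, with all derivatives, to

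$$U=1-K_\chi*\theta.\tag{12}$$

This holds for every such $\chi$. We have $LU=-1$ and $U(0,0)=0$, so $\theta\not\equiv0$. Also, $U\to1$ uniformly as $s\to-\infty$.

*Step 2: the limiting boundary.* Let $Z=\{U=0,\ \nabla U=0\}$. A closed ball disjoint from $Z$ eventually misses $\partial D_\delta$, so $\theta$ is constant on it. Hence $\Sigma=\operatorname{supp}\nabla\theta$ is a nonempty closed subset of $Z\cap\{s\ge0\}$.

On $Z$ we have $U_{ss}-\Delta_yU=-1$. Near each point of $\Sigma$, some first derivative of $U$ thus defines a smooth hypersurface containing $Z$. The function $\theta$ takes different constant values on its two sides. It follows that $\Sigma$ is a smooth hypersurface without boundary.

Let $\mathbf n=(n_s,n_y)$ be a unit normal. Since $\nabla U=0$ on $\Sigma$, the Hessian there has the form $\beta\,\mathbf n\mathbf n^T$, and $\beta(n_s^2-|n_y|^2)=-1$. So $n_s^2-|n_y|^2$ has a fixed sign on each component.

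If this sign were negative, the flow of the bounded tangent field $(-1,\,n_sn_y/|n_y|^2)$ would lead within $\Sigma$ to $\{s<0\}$. Therefore $|n_y|<|n_s|$ everywhere. Each component is closed and has slope less than one, so its projection to $\mathbb R^n$ is a covering. It is thus an entire graph.

Let $s=\sigma(y)$ be the lowest of these graphs. The function $\sigma\ge0$ is smooth and 1-Lipschitz. We have $U=\nabla U=0$ on its graph, and $\theta=0$ below it.

*Step 3: $\sigma$ is sublinear.* In (12) use Ehrenpreis cutoffs $\chi_m$ [13, Theorem 1.4.2]. They have a common compact support in $\mathbb B$ and satisfy $|\partial^\beta\chi_m|\le(Cm)^{|\beta|}$ for $|\beta|\le m$.

For $s\ge0$, the function $e^{-s\kappa}/\kappa$ is holomorphic and $O(e^{-\epsilon s})$ in a fixed complex neighborhood of this support, for some $\epsilon>0$. Cauchy's estimates and $m$ integrations by parts give

$$|K_{\chi_m}(-s,y)|\le Ce^{-\epsilon s}\min\{1,(C_1m/|y|)^m\},$$

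with constants independent of $m$.

Put $g(y)=1-U(0,y)=\int K_{\chi_m}(-s',y-y')\,\theta(s',y')\,ds'dy'$. When $\sigma=\sigma(y)$ is large, choose $m=\lfloor\sigma/(2eC_1)\rfloor$. In the region $|y-y'|\le\sigma/2$ only $s'\ge\sigma/2$ contributes, which gives at most $C\sigma^ne^{-\epsilon\sigma/2}$. The remaining region gives at most $C\sigma^ne^{-m}$. Hence

$$|g(y)|\le Ce^{-c\sigma(y)}\quad\text{for some }c>0.$$

The function $g$ is bounded, its Fourier transform has compact support, and $g(0)=1$. A nonzero entire function of exponential type which is bounded on $\mathbb R$ has a convergent logarithmic integral [15, Ch. III]. Thus $\int\log|g(te)|\,(1+t^2)^{-1}dt>-\infty$ for each unit vector $e$, and so

$$\int_1^\infty\sigma(te)\,t^{-2}\,dt<\infty.$$

Since $\sigma$ is nonnegative and 1-Lipschitz, this forces $\sigma(te)=o(t)$. The Lipschitz bound makes the convergence uniform in $e$.

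*Step 4: the contradiction.* Take $\psi$ as in (10), with $\varphi\ge0$ and $\int\varphi=1$. For some $M$,

$$\int\psi(r,y)\,dy=\sinh r,\qquad\psi(r,y)\ge-C(1+r)^M\quad(r\ge0).\tag{13}$$

To see the inequality, write the forward fundamental solution of $L$ as $\sum_{k\ge1}R_k$, where $R_k$ is that of $(\partial_s^2-\Delta_y)^k$. For $k\ge d/2$, $R_k$ is a positive multiple of $(s^2-|y|^2)^{k-d/2}I_{\{s>|y|\}}$ [18]. The finitely many other terms contribute polynomially bounded functions to $\psi$.

By Step 2, $L(UI_{\{s<\sigma\}})=-I_{\{s<\sigma\}}$. Test this equation against $\psi(s+T,y)$ on $\{s>-T\}$. For large $T$, Step 3 confines the region of integration to $\{s\le T,\ |y|\le2T+1\}$. Green's formula and (13) give

$$-\int U(-T,y)\varphi(y)\,dy=\iint_{-T<s<\sigma(y)}\psi(s+T,y)\,ds\,dy\ge\cosh T-1-CT^{M+d}.$$

As $T\to\infty$, the left side tends to $-1$ and the right side to $+\infty$. □

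### 3.2 Algebraicity of the Free Boundary

**Proposition 10.** *The hypersurface $\Gamma$ is algebraic.*

*Proof.* Let $e$ be a real unit vector at which the density of $\nu$ is positive. Under $\nu$, the variable $t=e\cdot\omega$ has density $(1-t^2)^{(d-3)/2}$ times a smooth function which is positive at $t=1$. By the endpoint asymptotics of Laplace integrals, both $h(\lambda e)$ and its $\lambda$-derivative have the form

$$c\,\lambda^{-n/2}\exp(\lambda)(1+o(1))+O(1),\qquad|\lambda|\to\infty,\ \operatorname{Re}\lambda\ge0,$$

with the same $c>0$. At a large zero of $u(\lambda e)$ the main term is asymptotic to $q(e)\lambda^2$, while $\partial_\lambda P(\lambda e)=O(|\lambda|)$. Such a zero is therefore simple. Since $u$ is even and $\Phi^2$ divides $u$, the function $\Phi(\lambda e)$ has finitely many zeros. By Baire's theorem their number is at most some $m$ for all $e$ in a closed spherical cap $E$.

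The passage from these lines to all lines is of a known kind (cf. [19]), and we include the argument. The function

$$j(x)=\frac1{2\pi}\int_0^{2\pi}\log|\Phi(e^{it}x)|\,dt$$

is plurisubharmonic. By Jensen's formula, $j\le m\log^+(Cr)$ on $rK$, where $K=\{\lambda e:|\lambda|\le1,\ e\in E\}$.

Suppose a polynomial is bounded by $1$ on $K$. Then so are its homogeneous parts. Since $K$ contains a real cube, Bernstein's inequality bounds the part of degree $k$ by $(C\|x\|)^k$. Summing, and applying the result to powers of the polynomial, shows that the polynomial hull of $K$ contains a ball about $0$. Polynomial and plurisubharmonic hulls in $\mathbb C^d$ coincide [14, Theorem 4.3.4]. Thus $j(x)\le m\log^+(C\|x\|)$ everywhere, and $\lambda\mapsto\Phi(\lambda x)$ has at most $m$ zeros for every $x$.

Take $m$ to be the largest number that occurs. Let $S_k(x)$ be the elementary symmetric functions of the reciprocals of these zeros, with the list padded by zeros to length $m$. Each $S_k$ is continuous and homogeneous of degree $k$, and is holomorphic where $S_m\ne0$. Radó's theorem makes $S_m$ entire, and Riemann's extension theorem then does the same for the other $S_k$. They are therefore polynomials, and $\Gamma=\{\sum_{k=0}^m(-1)^kS_k=0\}$. □

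### 3.3 Behavior at Infinity

From now on $\Phi$ denotes a real irreducible polynomial defining $\Gamma$. Let $\Psi$ be its leading homogeneous part and $\mathcal C=\{\Psi=0\}$. A hypersurface is called *characteristic* if its normals $\xi$ satisfy $\xi\cdot\xi=0$.

Suppose $\Gamma$ contains a holomorphic graph $x_1=\sigma(x')$, and put $h_k(x')=\partial_1^kh(\sigma(x'),x')$. Then $h_0$ and $h_1$ are the restrictions of $P$ and $\partial_1P$, and $\Delta h=h$ gives

$$(1+\nabla\sigma\cdot\nabla\sigma)\,h_{k+2}=(2\nabla\sigma\cdot\nabla+\Delta\sigma)\,h_{k+1}+(1-\Delta)h_k.\tag{14}$$

**Lemma 11.** *Let $e\in\mathcal C$ and $\epsilon>0$. On each compact subset of $\mathbb C^d$, we have $|(e\cdot\nabla)^kh|\le C\epsilon^k$ for all $k$. In particular, $\mathcal C$ has no nonzero real point.*

*Proof.* The polynomial $\Xi=(\partial_1\Phi)\,\nabla\Phi\cdot\nabla\Phi$ is nonzero where $\Gamma$ meets the positive $x_1$-axis. On $\Gamma\setminus\{\Xi=0\}$, induction in (14) expresses $\partial^\beta h$ as a polynomial of degree $O(1+|\beta|)$ in $x$ and $1/\Xi$. Indeed, $\partial_j\sigma=-\partial_j\Phi/\partial_1\Phi$, and each multiplication or tangential differentiation raises this degree by a bounded amount.

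Let $e\neq0$. Curve selection in the projective closure of $\Gamma$ gives a convergent Laurent series

$$x(t)=t^pe+O(|t|^{p-1})\in\Gamma\setminus\{\Xi=0\},\qquad|t|\ge t_0.$$

Write $h(x(t)+y)=\sum_kH_k(t,y)$, with $H_k$ homogeneous of degree $k$ in $y$. For some integer $M$, each $H_k$ has a pole of order at most $M(k+1)$ at $t=\infty$. By (6), $|H_k|\le C\exp(\|x(t)\|)\|y\|^k/k!$.

Apply the maximum principle outside the circle of radius $\delta|t|$, where $0<\delta<1$, and sum over $k$. For large $|t|$ this gives

$$|h(x(t)+y)|\le C\delta^{-M}\exp\big(C\delta^p|t|^p+\delta^{-M}\|y\|\big).$$

Take $y=x+t^pe-x(t)=O(|t|^{p-1})$. Since $\delta$ is arbitrary, $\lambda\mapsto h(x+\lambda e)$ has exponential type zero, locally uniformly in $x$. Cauchy's estimates yield the stated bound.

For real $e\ne0$, the numbers $(e\cdot\nabla)^{2k}h(0)=\int(e\cdot\omega)^{2k}d\nu$ violate this bound. □

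We use Puiseux's theorem with parameters, a special case of the Abhyankar–Jung theorem [17], in the following form.

**(P)** *Let $\Pi(\epsilon,y_1,y')$ be a polynomial with $\Pi(0,\cdot)\not\equiv0$. Let $Y$ be a component of $\{\Pi(0,\cdot)=0\}$ which is generically a local graph over $y'$. Near a generic point of $Y$, for some integer $p\ge1$, $\Pi(\delta^p,y)$ is a nonvanishing holomorphic function times a product of factors $y_1-\phi_j(\delta,y')$, with each $\phi_j$ holomorphic.*

**Lemma 12.** *The form $\Psi$ is a constant multiple of a power of $x\cdot x$.*

*Proof.* We first show that every component of $\mathcal C$ is characteristic. If one is not, permute the coordinates if necessary and apply (P) to $\epsilon^{\deg\Phi}\Phi(y/\epsilon)$ at a generic point $e\neq0$ of that component. Then $\Gamma$ contains the graphs

$$\sigma(x')=\delta^{-p}\phi(\delta,\delta^px'),$$

and $1+\nabla\phi\cdot\nabla\phi\ne0$ near $(0,e')$. In the variables $(\delta,y')=(\delta,\delta^px')$, all coefficients of (14) are holomorphic. Hence $\delta^{2p}\partial^\beta h$ is holomorphic on these graphs up to $\delta=0$, for every $\beta$.

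Let $x(\delta)=\delta^{-p}(\phi(\delta,e'),e')$, and let $m_j(\omega)$ be the coefficient of $\delta^{-j}$ in $\exp(x(\delta)\cdot\omega)$. For $j>2p$ we have shown that $\int\omega^\beta m_j\,d\nu=0$ for all $\beta$. Thus $m_j=0$ on $\operatorname{supp}\nu$. For $\omega$ in this support, $\exp(x(\delta)\cdot\omega)$ has no essential singularity at $0$, so $e\cdot\omega=0$. This is impossible, because the support spans $\mathbb R^d$.

Next we use a touching argument in the manner of Zerner [20]. Suppose the maximum of $|x\cdot x|/\|x\|^2$ on $\mathcal C\setminus\{0\}$ is positive. Let it be attained at $e$, normalized by $e\cdot e=1$. By Lemma 11, $e$ is not real, so $\|e\|>1$. Put $\xi=\bar e/\|e\|^2-e$. Then

$$\xi\cdot\xi=\|e\|^{-4}-1\ne0.$$

Maximality gives $\operatorname{Re}(\xi\cdot y)\ge-C\|y\|^2$ for small $y$ with $e+y\in\mathcal C$. Let $\Pi(\epsilon,y)=\epsilon^{-\mu}\Psi(e+\epsilon y)$, where $\mu$ is the order of vanishing of $\Psi$ at $e$. By Hurwitz's theorem, the complex cone $\{\Pi(0,\cdot)=0\}$ lies in $\{\operatorname{Re}(\xi\cdot y)\ge0\}$. It is therefore the hyperplane $\{\xi\cdot y=0\}$.

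By (P), a piece of this hyperplane is a $C^1$ limit of graphs lying in translated dilates of $\mathcal C$. These graphs are characteristic, which contradicts $\xi\cdot\xi\ne0$. Hence $\mathcal C\subset\{x\cdot x=0\}$. Since $\Psi$ is real, the lemma follows. □

**Theorem 13.** *Under Condition 6, $a_1=\dots=a_d$.*

*Proof.* Suppose, after relabeling, that $a_1\ne a_2$. Introduce coordinates $(z,\rho,\eta)$, with $\eta\in\mathbb C^{d-2}$, by

$$x=z\,e(\eta)+\frac\rho z\,e^*,\qquad e(\eta)=\Big(\frac{1-\eta\cdot\eta}2,\frac{1+\eta\cdot\eta}{2i},\eta\Big),\qquad e^*=\Big(\frac12,\frac i2,0\Big).$$

The variable $\eta$ is absent when $d=2$. We have $z=x_1+ix_2$, $\rho=x\cdot x$, $e^*\in\mathcal C$, and

$$\Delta=4\rho\,\partial_\rho^2+(2d+4z\partial_z)\partial_\rho+z^{-2}\Delta_\eta.$$

Normalize $\Psi=(x\cdot x)^m$. Apply (P) to $\epsilon^{2m}\Phi((e(\eta)+re^*)/\epsilon)$, which equals $r^m$ at $\epsilon=0$. For $\eta$ in a suitable small ball and $|z|\ge z_0$, we obtain $m$ branches $\rho=\sigma_j(z,\eta)$ of $\Gamma$. For fixed $\rho$ and $\eta$,

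$$\Phi=(1+o(1))\prod_{j=1}^m(\rho-\sigma_j(z,\eta))\quad\text{as }z\to\infty.\tag{15}$$

Each $\sigma_j$ is a convergent series in decreasing powers of $z^{1/p}$, with coefficients holomorphic in $\eta$. Write $\deg$ for the largest exponent of $z$ in such a series. Then $\deg\sigma_j<2$. Since $q(e(0))=(a_1-a_2)/4\ne0$, we may assume that $\ell_0:=q(e(\eta))$ does not vanish on the ball.

We claim that every branch $\sigma$ is bounded. Now let $h_k=\partial_\rho^kh|_{\rho=\sigma}$. Since $h$ and $P$ have the same Cauchy data on $\Gamma$, the series $h_0$ has leading term $\ell_0z^2$, and $\deg h_1\le0$. The equation $\Delta h=h$ becomes

$$Nh_{k+2}+(4k+2d+4z\partial_z-T)h_{k+1}=(1-z^{-2}\Delta_\eta)h_k,\tag{16}$$

where

$$N=4\sigma-4z\sigma_z+z^{-2}\nabla_\eta\sigma\cdot\nabla_\eta\sigma,\qquad T=z^{-2}(2\nabla_\eta\sigma\cdot\nabla_\eta+\Delta_\eta\sigma).$$

The operator $T$ strictly lowers degrees. On the branch we have $Nu_{\rho\rho}=f\sim\ell_0z^2$, so $N\not\equiv0$. Write its leading term as $\beta(\eta)z^\gamma$, where $\gamma<2$. Shrink the ball so that $\beta\ne0$ there.

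Because $\partial_\rho=z^{-1}e^*\cdot\nabla$, Lemma 11 gives, for every $\epsilon>0$,

$$\max_{|z|=z_0}|h_k|\le C_\epsilon\,\epsilon^k.\tag{17}$$

Here the circle is traversed $p$ times. In particular, the coefficient of $z^\mu$ in $h_k$ has modulus at most $C_\epsilon\epsilon^kz_0^{-\mu}$. We consider three cases.

*Case $\gamma>0$.* Induction in (16) gives $\deg h_k\le2-k\gamma/2$, and the term involving $h_{k+1}$ does not contribute at the top degree. The coefficient of $z^{2-j\gamma}$ in $h_{2j}$ is therefore $\ell_0\beta^{-j}$. This contradicts (17).

*Case $\gamma<0$.* For $k\ge1$, induction shows that $h_{k+1}$ has leading term $\ell_{k+1}z^{2-k\gamma}$, where

$$\ell_2=\ell_0/\beta,\qquad\beta\ell_{k+2}=-(4k+2d+8-4k\gamma)\,\ell_{k+1}.$$

These coefficients grow factorially, which again contradicts (17).

*Case $\gamma=0$.* Now $\deg h_k\le2$ for all $k$, and the coefficients $\ell_k$ of $z^2$ satisfy

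$$\beta\ell_{k+2}+(4k+2d+8)\ell_{k+1}=\ell_k.$$

Since $\ell_0\ne0$, it follows that $|\ell_k|+|\ell_{k+1}|\ge C^{-k-1}/k!$. By (17) and the maximum principle for $z^{-2}h_k$, as $z\to\infty$,

$$z^{-2}h\big|_{\rho=\sigma+v}\longrightarrow H(v):=\sum_k\ell_k\frac{v^k}{k!}\tag{18}$$

locally uniformly in $v\in\mathbb C$. The lower bound on the $\ell_k$ shows that the entire function $H$ has order at least $1/2$.

Suppose $\deg\sigma>0$. The leading term of $\sigma$ survives in $N$ unless $\deg\sigma=1$. In that event $\deg N=0$ forces $\sigma=\zeta z+\zeta_0+o(1)$. Fix $\eta$ with $\zeta\ne0$, write $e=e(\eta)$, and expand

$$h(ze+we^*)=\sum_{j\ge0}b_j(w)\frac{z^j}{j!},\qquad b_j(w)=\int(e\cdot\omega)^j\exp(we^*\cdot\omega)\,d\nu.$$

By (18), $z^{-2}h(ze+(\zeta+v/z)e^*)\to H(v-\zeta_0)$. Comparing Laurent coefficients in $z$ shows that $b_j$ vanishes at $\zeta$ to order at least $j-2$, and that

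$$H(v-\zeta_0)=\sum_{k\ge0}\frac{b_{k+2}^{(k)}(\zeta)}{k!\,(k+2)!}\,v^k.\tag{19}$$

Since $\nu$ is even, $b_j(-w)=(-1)^jb_j(w)$. Thus $b_{k+2}(w)/(w^2-\zeta^2)^k$ is entire. We also have $|b_j(w)|\le C^{j+1}\exp(C|w|)$. The maximum principle on $|w|=k$ then gives, for large $k$,

$$|b_{k+2}^{(k)}(\zeta)|/k!\le C^kk^{-2k}.$$

By (19), $H$ has order at most $1/3$. This contradiction proves the claim.

By (15), $\Phi$ is now bounded as $z\to\infty$ with $\rho,\eta$ fixed. Write $\Phi=\sum_{j,k}\rho^jY_{j,k}$, with $Y_{j,k}$ real, harmonic and homogeneous of degree $k$. If the largest $k$ present were positive, boundedness would give $Y_{j,k}(e(\eta))=0$ for all $j$ and all $\eta$ in the ball. Then $x\cdot x$ would divide $Y_{j,k}$; for $d=2$ this uses the fact that $Y_{j,k}$ is real. No nonzero harmonic polynomial has this factor. Hence $\Phi$ is radial, and the real zero set of $u$ bounds a ball $\{|x|<R\}$.

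Finally, $\psi=\cosh x_1-\cosh x_2$ solves $\Delta\psi=\psi$. Green's identity and the interchange of $x_1$ and $x_2$ give

$$0=\int_{|x|<R}f\psi\,dx=\frac{a_1-a_2}2\int_{|x|<R}(x_1^2-x_2^2)(\cosh x_1-\cosh x_2)\,dx.$$

The last integral is positive, which contradicts $a_1\ne a_2$. □

## 4 Full Solution

We now return to the control problem.

**Theorem 14.** *Let $d\ge2$ and $\alpha,k_1>0$, and let $Q$ be symmetric and positive definite. For the problem (1), $V_{aux}(x_0)=V(x_0)$ if and only if $Q$ is a multiple of the identity and $|x_0|\le y_*$, with $y_*$ as in Proposition 4. In every other case $V_{aux}(x_0)<V(x_0)$.*

*Proof.* Suppose equality holds at $x_0$, and take the nonnegative dual optimizer $h$ of Proposition 2. By Proposition 3, $h=g_0-V$ on $\Omega$. So $h$ is even in each coordinate, first on $\Omega$ and then everywhere by analyticity. The measure in (6) may therefore be averaged over sign changes.

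The function $u_h=h-[c_0/\alpha+h(0)-k_1]$ is nonnegative and equals $k_1$ at $0$. It vanishes on $\partial\Omega$, which meets every ray. After rescaling, Condition 6 holds, and Theorem 13 shows that $Q$ is a multiple of the identity. Proposition 4 gives the remaining assertions. □

**Corollary 15.** *Suppose $Q$ is not a multiple of the identity, and fix $x_0$. Let a jump from $y$ to $z$ cost $k_1+k_2|y-z|$. For all sufficiently small $k_2>0$, the program (3), with $k_2|y|$ added to its integrand, has value strictly below the optimal cost. The same holds if further post-jump locations are permitted.*

*Proof.* By Theorem 14, some feasible $\mu_1$ has objective value below $V(x_0)$ when $k_2=0$. The proportional cost adds $k_2\int|y|\,d\mu_1$ to this value, and the integral is finite. The optimal cost of the control problem does not decrease with $k_2$. □

**Corollary 16.** *Suppose $Q$ is not a multiple of the identity, and let $S(x)=\sup_\tau\mathbb E[e^{-\alpha\tau}c_0(x+W(\tau))]$. At every $x_0$ with $S(x_0)>c_0(x_0)$,*

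$$\inf\{h(x_0):h\in\mathcal H,\ h\ge c_0\}>S(x_0).$$

*Proof.* Dynkin's formula gives $S=c_0+\alpha G_\gamma$ with $\gamma=\operatorname{tr}Q/\alpha$. The continuation region is thus bounded and star-shaped about $0$. By Harnack's inequality the infimum is attained by some $h$, and optional sampling gives $h\ge S$.

If $h(x_0)=S(x_0)$, the strong maximum principle gives $h=S$ on the closed continuation region. After rescaling, $u=h-c_0$ then satisfies Condition 6, which contradicts Theorem 13. □

For these rewards, therefore, the upper bounds built from harmonic exponentials in [6, Sect. 7.1] stay a positive distance above the value at each continuation point, however many exponentials are used.
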